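# A Short Proof of the Quadratic Constraints for Monotonic Lattice Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** A thresholded lattice function can be a monotonic classifier even when the function itself is not monotonic. Kraft and Gupta gave quadratic constraints on the lattice parameters that guarantee a monotonic classifier, hold for every monotonic lattice function, and are necessary when there are two inputs. We give a shorter proof of this result. The constraints turn out to say exactly that the parameters on the lower face of the lattice are at most $\alpha$ times those on the upper face, for some $\alpha\ge0$. Monotonic functions are the case $\alpha=1$, and one $2\times2$ determinant identity gives both sufficiency and two-input necessity. The same multiplier provides explicit calibrators that express the classifier as a thresholded monotonic two-layer model.

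**Keywords** shape constraints · classification · quadratic constraints

## 1 Introduction

Many decision rules should respond to an input in one direction only. For example, a candidate who passes a screening test should still pass after one of their marks is raised. Thresholding a monotonic function guarantees this, but it asks for more than is needed, because the decision depends only on the sign of the function.

Kraft and Gupta [3] studied this gap for lattice models. Their main result relaxes the linear constraints for a monotonic function to quadratic constraints for a monotonic classifier. Their proof, the only one we know of, goes through a criterion comparing the positive regions of opposite faces and through several case analyses on the signs of the parameters.

In this paper we prove the result without that criterion or those case analyses. We first recall the relevant earlier work, and then describe what is new.

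### 1.1 Background on Lattices and Multipliers

A lattice is a look-up table whose values are interpolated, and the values can be learned from data [1]. Gupta et al. [2] showed that a lattice function is monotonic in an input exactly when neighboring table values are ordered in that direction.

Certifying that one inequality implies another by a nonnegative multiplier is classical, as in Farkas' lemma and the S-procedure [5]. Kraft and Gupta already use such a multiplier in one step of their sufficiency proof: they bound the lower face by a multiple of the upper face, the multiple being a ratio of two parameters. We keep that step. Our change is to let the multiplier range over all of $[0,\infty)$ and to show that its existence is *equivalent* to their conditions.

Related ratio conditions arise in economics, where Quah and Strulovici [6] determine when the single crossing property survives aggregation. The change of variables in Section 6 is the projective reparametrization familiar from Bézier curves [4]. None of these results is needed in our proofs.

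### 1.2 Main Contributions

The main result of [3] has three parts: sufficiency of the quadratic constraints (Theorem 4), their validity for all monotonic functions (Theorem 5), and an exact characterization for two inputs (Corollary 3). Section 4 proves all three from the definitions.

First, sufficiency follows from one identity for affine functions. This replaces the subset criterion of [3], whose proof uses three sign cases and the mean-value theorem.

Second, the same identity gives necessity for two inputs. The argument in [3] applies the subset criterion to three sign patterns and compares the roots on two edges.

Third, a monotonic function has the multiplier $1$, and the quadratic constraints can be read off from its smallest multiplier. The argument in [3] has three cases. One of them splits into three subcases, and another is left as analogous.

Fourth, we give short proofs of two accompanying results, on simplex interpolation (Theorem 1) and on calibration (Corollary 7). The main proof does not depend on them.

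These five statements keep their numbers from [3]. Our Lemma 2 and Theorem 6 are different from the auxiliary results with those numbers in [3], which we do not use.

## 2 Preliminaries

Let $V_D=\{0,1\}^D$. A lattice has one parameter $v_x\in\mathbb R$ for each $x\in V_D$. Interpolation extends the parameters to a function $f\colon[0,1]^D\to\mathbb R$ with $f(x)=v_x$. The classifier $I_{f>0}$ equals $1$ where $f>0$ and $0$ elsewhere.

A function or classifier is *monotonic in dimension $d$* if it is nondecreasing in the $d$th input whenever the other inputs are fixed. It is *monotonic* if this holds for every $d$, or equivalently if it preserves the coordinatewise order.

## 3 Simplex Interpolation

Under simplex interpolation, $f$ is affine on each simplex $\{0\le\xi_{\pi(1)}\le\dots\le\xi_{\pi(D)}\le1\}$, where $\pi$ is a permutation. Every such simplex contains the main diagonal. Shrinking toward a point of the diagonal therefore moves any violation of monotonicity to the threshold.

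**Theorem 1** ([3]). *Let $f$ be a simplex-interpolated lattice with $v_{(0,\dots,0)}<0<v_{(1,\dots,1)}$. If $I_{f>0}$ is monotonic, then so is $f$.*

*Proof* Suppose $\xi\le\zeta$ and $f(\xi)>f(\zeta)$. On the diagonal, $f$ takes every value near $0$. So for small $\epsilon\in(0,1)$ there is a diagonal point $z$ with $(1-\epsilon)f(z)=-\epsilon f(\zeta)$. Every point $\omega$ shares a simplex with $z$, hence
$$f\big((1-\epsilon)z+\epsilon\omega\big)=\epsilon\big(f(\omega)-f(\zeta)\big).$$
This is positive for $\omega=\xi$ and zero for $\omega=\zeta$, contradicting the monotonicity of $I_{f>0}$. ∎

## 4 Multilinear Interpolation

From now on $f$ is the multilinear interpolant
$$f(\xi)=\sum_{x\in V_D}v_x\theta_x(\xi),\qquad \theta_x(\xi)=\prod_{d=1}^D\xi_d^{x_d}(1-\xi_d)^{1-x_d}\ge0. \tag{1}$$
When a dimension $d$ is fixed, we write an input as $(\eta,t)$, where $t$ is the $d$th coordinate and $\eta\in[0,1]^{D-1}$ collects the others. For $y\in V_{D-1}$, let $\underline v_y=f(y,0)$ and $\overline v_y=f(y,1)$. Then (1) reads
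$$f(\eta,t)=\sum_{y\in V_{D-1}}\theta_y(\eta)\big((1-t)\,\underline v_y+t\,\overline v_y\big). \tag{2}$$

### 4.1 The Multiplier Criterion for Monotonic Classifiers

Call a number $\alpha\ge0$ a *multiplier* for dimension $d$ if
$$\underline v_y\le\alpha\,\overline v_y\qquad\text{for all }y\in V_{D-1}. \tag{3}$$

Our one tool is an identity for affine functions $p,q$ of one variable:
$$p(s)q(t)-p(t)q(s)=(t-s)\big(p(0)q(1)-p(1)q(0)\big). \tag{4}$$
To verify it, take determinants in
$$\begin{pmatrix}p(s)&q(s)\\p(t)&q(t)\end{pmatrix}=\begin{pmatrix}1-s&s\\1-t&t\end{pmatrix}\begin{pmatrix}p(0)&q(0)\\p(1)&q(1)\end{pmatrix}.$$

**Lemma 2.** *If dimension $d$ has a multiplier, then $I_{f>0}$ is monotonic in dimension $d$.*

*Proof* Fix $\eta$, and put $p(t)=\alpha(1-t)+t$ and $q(t)=f(\eta,t)$. For $0\le s<t\le1$, (2)–(4) give
$$p(s)q(t)-p(t)q(s)=(t-s)\sum_y\theta_y(\eta)\,(\alpha\overline v_y-\underline v_y)\ge0.$$
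Since $p(s)\ge0$ and $p(t)>0$, $q(s)>0$ forces $q(t)>0$. ∎

### 4.2 One Quadratic Constraint Is Exact for $D=2$

Here we write the two inputs in their natural order, so that $v_{ij}=f(i,j)$.

**Corollary 3** ([3]). *Let $D=2$ and $v_{00}<0<v_{11}$. The classifier $I_{f>0}$ is monotonic exactly when*
$$v_{00}v_{11}\le v_{01}v_{10}. \tag{5}$$
*In that case both dimensions have a multiplier.*

*Proof* Suppose (5) holds, and let $\alpha=\max\{0,\,v_{10}/v_{11}\}$. Then $v_{10}\le\alpha v_{11}$. Also $v_{00}\le\alpha v_{01}$, because the right side is either $0$ or $v_{01}v_{10}/v_{11}$. Thus $\alpha$ is a multiplier for dimension $2$. Exchanging the inputs gives one for dimension $1$, and Lemma 2 applies.

Suppose (5) fails. Then $v_{01}v_{10}<0$, so by symmetry we may assume $v_{01}<0$. As $v_{11}>0$, there is $s\in(0,1)$ with $f(s,1)=0$. Identity (4), with $p=f(\cdot,0)$, $q=f(\cdot,1)$ and $t=1$, gives
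$$f(s,0)\,v_{11}=(1-s)(v_{00}v_{11}-v_{01}v_{10})>0.$$
Hence $f(s,0)>0=f(s,1)$, and the classifier is not monotonic. ∎

### 4.3 The Quadratic Constraints in Any Dimension

For the main theorem, it now suffices to name a multiplier.

**Theorem 4** ([3]). *For any $D$, the classifier $I_{f>0}$ is monotonic in dimension $d$ if either of the following holds:*

1. *All $\underline v_y$ are nonpositive, or all $\overline v_y$ are positive.*
2. *Some $x\in V_{D-1}$ satisfies $\underline v_x\overline v_x>0$ and*
$$\underline v_y\,|\overline v_x|\le\overline v_y\,|\underline v_x|\qquad\text{for all }y\in V_{D-1}\setminus\{x\}. \tag{6}$$

*Proof* If all $\underline v_y\le0$, take $\alpha=0$. If all $\overline v_y>0$, take $\alpha$ sufficiently large. Under condition 2, take $\alpha=|\underline v_x|/|\overline v_x|=\underline v_x/\overline v_x$, so that (3) is (6) for $y\ne x$ and is an equality for $y=x$. Now apply Lemma 2. ∎

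Conversely, every multiplier leads back to these conditions.

**Theorem 5.** *If dimension $d$ has a multiplier, then condition 1 or 2 of Theorem 4 holds. In particular, as shown in [3], one of them holds whenever $f$ is monotonic in dimension $d$.*

*Proof* The multipliers form a closed subset of $[0,\infty)$, so there is a smallest one, $\alpha$. If $\alpha=0$, then (3) gives condition 1.

Let $\alpha>0$. A small decrease of $\alpha$ preserves each inequality in (3) that is strict or has $\overline v_y\le0$. By minimality, some $x$ therefore has $\overline v_x>0$ and $\underline v_x=\alpha\overline v_x>0$. Multiplying (3) by $\overline v_x$ gives (6).

Finally, if $f$ is monotonic in dimension $d$, then $1$ is a multiplier. ∎

By Theorem 5, the monotonic classifiers in Corollary 3 also satisfy the conditions of Theorem 4 in both dimensions. This completes the proof of the main result of [3].

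## 5 How Tight Is the Multiplier Criterion?

**It is strictly weaker than monotonicity of $f$.** The example in Figure 1 of [3] has $v_{00}=-2$, $v_{01}=v_{10}=1$ and $v_{11}=0.1$. The function is monotonic in neither dimension, but $\alpha=10$ is a multiplier for both.

**For $D=2$ it is necessary in each dimension separately, with no assumption on signs.** Suppose dimension $d$ has no multiplier. Let $\alpha$ be the largest of $0$ and the ratios $\underline v_x/\overline v_x$ with $\overline v_x>0$. The affine function $h(\eta)=f(\eta,0)-\alpha f(\eta,1)$ is then positive at some $y\in\{0,1\}$, and $\overline v_y\le0$ by the choice of $\alpha$.

If $\alpha=0$, then $f(y,0)>0\ge f(y,1)$. If $\alpha>0$, the other endpoint $x$ has $h(x)=0$ and $\overline v_x>0$. Hence $f(\eta,1)=0$ at some $\eta\in[0,1]\setminus\{x\}$, and there $f(\eta,0)=h(\eta)>0$. Either way, the classifier is not monotonic in dimension $d$.

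**For $D\ge3$ it is not necessary.** This was observed by sampling in [3]. For an explicit example, take
$$f(\xi)=(2\xi_1-1)(1+\xi_2\xi_3),$$
whose classifier $I_{\xi_1>1/2}$ is monotonic. For $d=3$, (3) requires $1\le\alpha$ at $(\xi_1,\xi_2)=(1,0)$ and $-1\le-2\alpha$ at $(\xi_1,\xi_2)=(0,1)$. These are incompatible.

## 6 Calibrated Lattices from Multipliers

As in the analysis of [3], a *calibrator* is a continuous surjection $c_d\colon[0,1]\to[0,1]$. A *monotonic calibrated lattice* is a function $g(c_1(\xi_1),\dots,c_D(\xi_D))$ in which the multilinear lattice $g$ and all calibrators are monotonic. Kraft and Gupta construct calibrators for $D=2$ by parametrizing and inverting decision boundaries. Multipliers give them by a formula.

**Theorem 6.** *For any $D$, if each dimension $d$ has a multiplier $\alpha_d>0$, then $I_{f>0}$ is the classifier of a monotonic calibrated lattice.*

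*Proof* Define
$$c_d(t)=\frac{t}{\alpha_d(1-t)+t},\qquad w_x=v_x\prod_{d=1}^D\alpha_d^{x_d},$$
and let $g$ be the lattice with parameters $w_x$. Each $c_d$ fixes $0$ and $1$ and has positive derivative. By (3), the $w_x$ are nondecreasing along every edge, so $g$ is monotonic by (2). Substituting into (1) gives
$$g\big(c_1(\xi_1),\dots,c_D(\xi_D)\big)=f(\xi)\prod_{d=1}^D\frac{\alpha_d}{\alpha_d(1-\xi_d)+\xi_d},$$
and the product on the right is positive. ∎

We recover the two-input result under the standing assumption $f(0,0)<0$ of [3, Section 6.1]. No normalization of the decision boundary is needed.

**Corollary 7** ([3]). *Let $D=2$ and $v_{00}<0$. If $I_{f>0}$ is monotonic, then it is the classifier of a monotonic calibrated lattice.*

*Proof* If $v_{11}\le0$, the classifier is identically $0$, and we take $g=-1$. Otherwise Corollary 3 supplies a multiplier for dimension $2$. If that multiplier is $0$, then $v_{10}\le0$, and every small $\alpha>0$ is also a multiplier because $v_{00}<0<v_{11}$. The same holds for dimension $1$, so Theorem 6 applies. ∎

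In any dimension, if no parameter is zero, a multiplier $0$ can likewise be replaced by a small positive one. The four-input targets in the simulations of [3, Section 7] were drawn from a continuous distribution and kept only if they satisfied the quadratic constraints. Almost surely, each of them is therefore exactly representable by a monotonic lattice with the calibrators above. This is consistent with the similar accuracies reported there for monotonic classifiers and for calibrated monotonic functions.

## 7 Conclusions

The quadratic constraints of Kraft and Gupta are the usual linear monotonicity constraints with one free scale factor per dimension. In this form, identity (4) gives sufficiency and two-input necessity, and the inclusion of monotonic functions is the choice $\alpha=1$. When the factors are positive, they can be absorbed into calibrators.

We have not determined whether calibration can also express the monotonic classifiers with $D\ge3$ that have no multiplier in some dimension.
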